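# Global Optimality of Policy Gradient Descent Requires Convexity: A Converse Theorem and a Dichotomy for Structured Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex parameterization is known to be sufficient for policy gradient descent to find an optimal controller. We prove that in linear quadratic control it is also necessary. Fix any plant with nondegenerate noise and any linear constraint on the feedback gain. All stationary points are globally optimal, for all positive definite weights, if and only if the set of achievable covariance bounds is convex. Gradient dominance then holds with an explicit constant that does not depend on the constraint. We also classify the sparsity patterns, in finite and infinite horizon, by a single graph condition. If the condition holds, every problem with that pattern is gradient dominant. If it fails, the pattern admits spurious local minima and its optimal cost is NP-hard to compute.

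## 1 Introduction

This paper determines when policy gradient descent is globally convergent for linear quadratic control with a constrained gain. We show that convexity is the only possible reason for a guarantee that holds for all weights, and we find the sparsity patterns that have it.

Our basic example is the structured linear quadratic regulator (LQR),

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=Kx(t),\qquad K\in\mathcal K. \tag{1}$$

The noise is white and Gaussian with covariance $\Sigma\succ0$. The subspace $\mathcal K\subseteq\mathbb R^{p\times n}$ records what each input may measure. For a weight $W\succ0$, the cost of a stabilizing gain is the steady state expectation

$$\mathcal L_W(K)=\mathbf E\begin{bmatrix}x\\u\end{bmatrix}^\top W\begin{bmatrix}x\\u\end{bmatrix}. \tag{2}$$

**Policy gradient method.** The method iterates $K\leftarrow K-\eta\nabla\mathcal L_W(K)$, with the gradient taken within $\mathcal K$. Without a constraint, the cost is nonconvex but gradient dominant, and the iterates converge linearly to the optimum [2, 3, 4].

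**Convex parameterization.** Sun and Fazel [1] explained this by transporting descent directions from a convex reformulation, and they applied the argument to many control problems. Later frameworks allow more general liftings [5, 6]. These results give sufficient conditions.

**Structured controllers.** Partially nested and quadratically invariant problems have convex formulations [7, 8], and in finite horizon they are gradient dominant [9]. Furieri and Kamgarpour [10] found other problems whose stationary points are all optimal, and gave a sufficient test. The view that decentralized control is difficult when one controller has a reason to signal to another goes back to Witsenhausen [11]. Yüksel's stochastic nestedness [12] is a conditional independence hypothesis that removes this incentive.

**Negative results.** Structured stabilizing gains can form many connected components [13], and decentralized design problems are NP-hard in general [14, 15]. These results exhibit hard structures. They do not decide whether a given structure is hard.

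**Earlier converse results.** Lessard and Lall [16] proved that convexity of the set of Youla parameters requires quadratic invariance. This does not characterize the landscape, because static state feedback is gradient dominant without being quadratically invariant. A single gradient dominant function can be put in least squares form, in coordinates that depend on the function [17]. Lee [18] characterizes the feasible sets that can be transformed into linear matrix inequalities.

For discrete influence diagrams, a graph property called solubility characterizes both the success of single policy updating and the convexity of a moment set [19, 20, 21]. This is the closest analogue of our classification. The linear quadratic answer is different: it includes teams of mutually dependent controllers, which are not soluble.

**Motivation.** Appendix E of [1] asks which property of a nonconvex cost allows a convex reformulation. We ask whether policy gradient descent can succeed when there is none, and whether success can be decided from the structure of the problem.

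**Contributions.** Theorem 1 answers the first question for every plant and every subspace. Four properties are equivalent: convexity of the achievable covariance bounds, gradient dominance, optimality of all stationary points, and uniqueness of the minimizer. The last three are required for all weights.

Theorem 2 answers the second question by a dichotomy. Each sparsity pattern is either always gradient dominant or NP-hard. For example, in a connected network of agents, forbidding one block of a static gain already gives an NP-hard pattern.

**Outline.** Sec. 2 reviews the convex form of LQR. Sec. 3 states the converse theorem, and Sec. 4 lists problems it covers. Sec. 5 states the dichotomy, and Sec. 6 applies it. Sec. 7 sketches the proofs, which are given in full in the appendices.

## 2 Review of convex parameterization for LQR

Let $\mathcal S_K$ be the set of stabilizing gains in $\mathcal K$, and let $P(K)$ be the steady state covariance of $x$. Then

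$$\mathcal L_W(K)=\mathbf{Tr}(WM(K)),\qquad M(K)=\begin{bmatrix}I\\K\end{bmatrix}P(K)\begin{bmatrix}I\\K\end{bmatrix}^\top. \tag{3}$$

When $K$ is unconstrained, the classical convex form minimizes $\mathbf{Tr}(W\Gamma)$ subject to

$$\Gamma=\begin{bmatrix}P&L^\top\\L&Z\end{bmatrix}\succeq0,\qquad P=\begin{bmatrix}A&B\end{bmatrix}\Gamma\begin{bmatrix}A&B\end{bmatrix}^\top+\Sigma .$$

Every $M(K)$ is feasible, and every feasible $\Gamma$ satisfies $\Gamma\succeq M(LP^{-1})$. Hence the set of *achievable covariance bounds*

$$\mathcal S=\{\Gamma:\ \Gamma\succeq M(K)\text{ for some }K\in\mathcal S_K\} \tag{4}$$

is convex.

Definition (4) makes sense for every $\mathcal K$. For $\Gamma\in\mathcal S$, choose a gain $\Phi(\Gamma)$ with $M(\Phi(\Gamma))\preceq\Gamma$, taking $\Phi(M(K))=K$. Then

$$\mathcal L_W(K)=\min\{\mathbf{Tr}(W\Gamma):\ \Gamma\in\mathcal S,\ \Phi(\Gamma)=K\}.$$

This is the relation required in [1, eq. (28)], with a linear objective and a map that does not depend on $W$. It is a convex parameterization exactly when $\mathcal S$ is convex. We will need no differentiability assumption on $\Phi$.

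## 3 Main result

We use only the following features of (3).

**Assumption 1.** *The admissible set $\mathcal S_K$ is a nonempty, relatively open subset of a subspace $\mathcal K$. The map $P$ is smooth on $\mathcal S_K$ and has positive definite values. The sublevel sets of $\mathbf{Tr}\,M$ in $\mathcal S_K$ are compact.*

Under this assumption $\mathcal L_W$ attains its minimum $\mathcal L_W^*$ for each $W\succ0$.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The set $\mathcal S$ is convex.*

*(b) For every $W\succ0$ and every $K\in\mathcal S_K$,*

$$\|\nabla\mathcal L_W(K)\|_F^2\ \ge\ \frac{\lambda_{\min}^3(W)\,\lambda_{\min}^3(P(K))}{4\,\mathcal L_W(K)^2}\,\big(\mathcal L_W(K)-\mathcal L_W^*\big). \tag{5}$$

*(c) For every $W\succ0$, every stationary point of $\mathcal L_W$ is a global minimum.*

*(d) For every $W\succ0$, the global minimizer of $\mathcal L_W$ is unique.*

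**Remark 1.** The implication from (a) to (c) is the principle of [1], and its reverse is the converse we seek. The implication from (c) to (b) turns a qualitative property into a rate. For system (1), on the sublevel set $\mathcal L_W\le a$, the constant in (5) is at least

$$\lambda_{\min}^3(W)\lambda_{\min}^3(\Sigma)/(4a^2),$$

whatever $A$, $B$ and $\mathcal K$ are. No case by case estimate of the parameterization is needed.

## 4 Control problems covered by the main theorem

### 4.1 Structured LQR and static output feedback

For (1) we have $P(K)\succeq\Sigma$, so a bound on $\mathbf{Tr}\,M$ bounds both $P$ and $K$. A limit of such pairs solves the Lyapunov equation with $P\succ0$, so the limiting gain is stabilizing. Assumption 1 therefore holds whenever $\mathcal K$ contains a stabilizing gain.

This includes decentralized gains and static output feedback, where $\mathcal K=\{K'C\}$. The continuous time problem is covered as well, by the coercivity proved in [4].

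### 4.2 Time varying and Markov jump systems

For a finite horizon, take $K=\mathrm{diag}(K_t)$ and $P=\mathrm{diag}(\mathbf E\,x(t)x(t)^\top)$.

For a Markov jump system with positive initial mode probabilities $p_i$, take $K=\mathrm{diag}(K_i)$ and let $P$ collect the Gramians of the modes [1, Sec. 4.2]. Each Gramian dominates $p_i\Sigma$, and the preceding compactness argument applies to the coupled Lyapunov equations.

In both cases $\mathcal K$ may tie the blocks together. For instance, one gain may be required to serve all times or all modes.

## 5 Classification of sparsity patterns

We now ask when the properties in Theorem 1 follow from the structure alone.

A *diagram* is a directed acyclic graph with *state nodes* and *input nodes*. Write $\mathrm{pa}(v)$ for the parents of $v$. The parents of an input form a nonempty set of state nodes.

An *instance* gives each node a vector of arbitrary dimension, with

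$$x_v=A_v\,x_{\mathrm{pa}(v)}+w_v\quad(v\text{ a state}),\qquad x_d=u_d=K_dy_d,\quad y_d:=x_{\mathrm{pa}(d)}\quad(d\text{ an input}).$$

The noises are independent and $w_v\sim\mathcal N(0,\Sigma_v)$ with $\Sigma_v\succ0$. The cost is

$$\mathcal L(K)=\sum_{v\text{ state}}\mathbf E\,x_v^\top Q_vx_v+\sum_{d\text{ input}}\mathbf E\begin{bmatrix}y_d\\u_d\end{bmatrix}^\top W_d\begin{bmatrix}y_d\\u_d\end{bmatrix},\qquad Q_v,W_d\succ0. \tag{6}$$

A noisy measurement is a state node. A cost coupling several signals is represented by a common child, and correlated noise by a common parent. We consider two settings.

- **Finite horizon.** The diagram is any finite one, and all gains are admissible.
- **Infinite horizon.** Block sparsity patterns for $A$, $B$ and $K$ in (1) are given. The diagram has nodes $x_i(t)$ and $u_j(t)$ for $t\in\mathbb Z$, with arrows for the allowed blocks. Data and gains are time invariant, and admissible gains are stabilizing. We assume that one exists. The sums in (6) run over one time step in steady state.

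Both settings have the form (3). Let $P$ be block diagonal with blocks $\mathrm{Cov}(y_d)$ and $\mathrm{Cov}(x_v)$, and use the gain $[\mathrm{diag}(K_d)\ \ 0]$. We have $P\succ0$ because each state has its own noise.

Compactness in infinite horizon follows from Sec. 4.1. In finite horizon it follows by induction along a topological order: bounded earlier gains keep $\mathrm{Cov}(y_d)$ uniformly positive definite, and the cost then bounds $K_d$.

**The graph condition.** For an input $d$, let $\mathrm{An}(d)$ be its set of proper ancestors. A node of $\mathrm{An}(d)$ is *known* to $d$ if it lies in $\mathrm{pa}(d)$, or if it is an input whose parents all lie in $\mathrm{pa}(d)$. The other nodes of $\mathrm{An}(d)$ are *hidden*.

Join two hidden nodes if one is a parent of the other, or if they have a common child in $\mathrm{pa}(d)$. The connected components are the *regions* of $d$. We count every node as its own descendant.

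**Definition 1.** A diagram *has signaling* if some input $d$ has a region that

1. contains an input node, and
2. has an arrow to a node outside $\mathrm{An}(d)$ that shares a descendant with $d$.

The first condition says that an upstream controller knows something about the region that $d$ does not. The second says that the region still matters to $d$.

**Theorem 2.** *Fix a diagram in either setting.*

1. *If it has no signaling, then (a)–(d) of Theorem 1 hold for every instance. In finite horizon, the optimal gain can also be computed exactly in polynomial time.*
2. *If it has signaling, then some instance has a local minimum that is not global. Moreover, it is NP-hard to approximate the optimal cost within an inverse polynomial additive error.*

*The hardness holds even when an admissible gain is supplied, and its cost, the norms of the data, and the norms of $\Sigma_v^{-1},Q_v^{-1},W_d^{-1}$ are polynomially bounded in the dimension.*

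**Remark 2.** In part 2 the diagram is fixed and only the block dimensions grow. Under the same polynomial bounds, inequality (5) and the usual smoothness estimates on sublevel sets [2, 3] give a polynomial iteration count in part 1. Thus, unless P = NP, whenever some efficient algorithm solves all instances of a pattern, policy gradient descent does too.

## 6 Control problems classified by the graph condition

### 6.1 The two classical cases

In a partially nested diagram every upstream input is known, so condition 1 of Definition 1 never holds. With full state feedback, condition 2 never holds. These correspond to the two kinds of parameterization used for quadratic costs in [1], namely the Youla map and $K=LP^{-1}$.

### 6.2 Teams with bounded memory

Consider a finite horizon network in which each input acts through a noisy actuator node. Agent $i$ observes its own current state, together with all states and actuator signals of the previous step. It remembers nothing older.

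Every child of a hidden node is then an ancestor of the current input, so there is no signaling. The pattern is not partially nested and no agent observes the current joint state. Nevertheless, every instance is gradient dominant.

### 6.3 Static output feedback

Let one input observe $x_1$ but not $x_2$, and allow at least the blocks $A_{11},A_{12},A_{22},B_1$. For $d=u(t)$, the nodes $u(t-1)$ and $x_2(t-1)$ lie in one region. That region has an arrow to $x_2(t)$, which shares the descendant $x_1(t+1)$ with $d$.

The pattern is therefore NP-hard, even when $x_2$ is an uncontrolled disturbance model.

### 6.4 Distributed infinite horizon LQR

Suppose each agent has one state block and one input block, $B$ is block diagonal, and the diagonal blocks of $A$ and $K$ are allowed. Draw $j\to i$ whenever $A_{ij}$ or $K_{ij}$ is allowed.

**Corollary 1.** *Suppose this graph is weakly connected. If any block of $K$ is forbidden, then the pattern admits spurious local minima and is NP-hard.*

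*Proof.* Assume there is no signaling. Let $d=u_i(t)$, and let $N_i$ be the set of agents that $i$ observes. Suppose $j\in N_i$ is a descendant of $i$ and $j\to k$.

The node $x_j(t-1)$ is hidden from $d$, and its region contains $u_j(t-2)$. If $k\notin N_i$, it has a child $x_k(t)$ or $u_k(t-1)$ outside $\mathrm{An}(d)$. This child shares the descendant $x_k(t')$ with $d$ for large $t'$, which is signaling. Hence $k\in N_i$.

Starting from $j=i$, we conclude that $i$ observes all its descendants. In particular every arrow can be reversed, so the graph is strongly connected. Thus $i$ observes every agent. □

## 7 Proof sketch

The key to Theorem 1 is that $\mathbf E\|u-Kx\|^2$, for a fixed $K$, is itself a quadratic cost. It vanishes to second order at $K$ and is positive at every other gain. Subtracting a small multiple of it keeps $K$ stationary and improves all competitors, so (c) forces uniqueness. Subtracting a cross term as well makes a nearly stationary gain exactly stationary, which gives (5).

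Uniqueness makes the optimal value differentiable in $W$, and this yields convexity. That step follows the idea behind convex analytic proofs that Chebyshev sets are convex [22].

For Theorem 2, absence of signaling gives a conditional independence. At a stationary point, it shows that no controller would benefit from the observations of upstream controllers. The cost then compares with every competitor as it does in a partially nested problem.

When there is signaling, we place a source, an encoder, a noisy channel and a decoder in separate coordinates of the diagram. This is a vector form of the Gaussian channel problem studied in [23]. Optimizing the encoder contains a least squares problem over orthogonal matrices, to which we reduce MAX-CUT.

The results have definite limits. The weights include cross terms between inputs and observations, and the necessity proofs use them. Theorem 2 concerns all instances of a pattern, so a particular plant with signaling may still satisfy Theorem 1. Dynamic controllers with noiseless internal states can have singular $P$ and fall outside Assumption 1. Full order LQG, for example, has saddle points but no spurious local minima [24].

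## A Proof of Theorem 1

For a fixed $K\in\mathcal S_K$, put $N=[-K\ \ I]$ and $E=[I\ \ 0]$. For another admissible gain $K'$, write $\Delta=K'-K$ and $P'=P(K')$. Then

$$NM(K')N^\top=\Delta P'\Delta^\top,\qquad NM(K')E^\top=\Delta P'. \tag{7}$$

**(a) implies (c).** Suppose $K$ is stationary and $\gamma=\mathcal L_W(K)-\mathcal L_W(K')>0$. By convexity, for $t\in(0,1)$ there is an admissible $K_t$ with

$$M(K_t)-M(K)\preceq t\,(M(K')-M(K)). \tag{8}$$

Hence $\mathcal L_W(K_t)\le\mathcal L_W(K)-t\gamma$. In particular $K_t\ne K$, and the $K_t$ lie in a compact set on which $P$ is uniformly positive definite. Multiplying (8) by $N$ and $N^\top$ and using (7) gives $K_t\to K$.

By stationarity, $t\gamma=O(\|K_t-K\|^2)$, so $t/\|K_t-K\|\to0$. Let $V\neq0$ be a limit point of $(K_t-K)/\|K_t-K\|$, and let $\dot M$ be the derivative of $M$ at $K$ in direction $V$. Dividing (8) by $\|K_t-K\|$ shows that $\dot M\preceq0$.

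The first identity in (7) gives $N\dot MN^\top=0$. Since $\dot M$ is semidefinite, this forces $N\dot M=0$. The second identity gives $N\dot ME^\top=VP(K)\ne0$, a contradiction.

**(c) implies (b) and (d).** Fix $K$ and set

$$a=\mathcal L_W(K),\quad \omega=\lambda_{\min}(W),\quad\sigma=\lambda_{\min}(P(K)),\quad \kappa^2=\|N\|^2=1+\|K\|^2.$$

Then $\sigma\kappa^2\le\mathbf{Tr}\,M(K)\le a/\omega$. Define

$$G=\nabla\mathcal L_W(K),\qquad H=\tfrac12GP(K)^{-1},\qquad\lambda=\omega/(2\kappa^2).$$

If $\|H\|\ge\omega/(4\kappa)$, then

$$\|G\|_F^2\ge\frac{\sigma^2\omega^2}{4\kappa^2}\ge\frac{\sigma^3\omega^3}{4a}.$$

This gives (5), since the optimality gap is at most $a$.

Otherwise, the weight

$$W'=W-\lambda N^\top N-N^\top HE-E^\top H^\top N$$

is positive definite. By (7),

$$\mathcal L_{W'}(K')=\mathcal L_W(K')-\lambda\mathbf{Tr}(\Delta P'\Delta^\top)-2\mathbf{Tr}(H^\top\Delta P').$$

Its gradient at $K$ is $G-2HP(K)=0$. By (c), $K$ minimizes $\mathcal L_{W'}$. Therefore

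$$\mathcal L_W(K)-\mathcal L_W(K')\le-\lambda\mathbf{Tr}(\Delta P'\Delta^\top)-2\mathbf{Tr}(H^\top\Delta P')\le\lambda^{-1}\mathbf{Tr}(HP'H^\top). \tag{9}$$

Take $K'$ optimal for $W$. Then $\|P'\|\le a/\omega$ and $\|H\|_F\le\|G\|_F/(2\sigma)$, so the last expression is at most $a^2\|G\|_F^2/(2\sigma^3\omega^3)$. This proves (b).

If $K$ is a minimizer, then $H=0$, and the first inequality in (9) shows that every other gain has a larger cost. This proves (d). Clearly (b) implies (c).

**(d) implies (a).** Let $K_W$ be the unique minimizer. As $W$ varies in a small neighborhood, the minimizers stay in a common compact set. By Danskin's theorem, $W\mapsto\mathcal L_W^*$ is differentiable with gradient $M(K_W)$.

Let $\Gamma$ be a convex combination of matrices $M(K)$, so that $\mathcal L^*_W\le\mathbf{Tr}(W\Gamma)$. For $\epsilon>0$, the function

$$\mathcal L_W^*-\mathbf{Tr}(W\Gamma)+\epsilon(\log\det W-\mathbf{Tr}\,W)$$

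tends to $-\infty$ at infinity and at the boundary of the positive definite cone. It therefore has a maximizer $W$, at which

$$M(K_W)=\Gamma+\epsilon I-\epsilon W^{-1}\preceq\Gamma+\epsilon I.$$

Letting $\epsilon\to0$ and using compactness gives an admissible $K$ with $M(K)\preceq\Gamma$. Since $\mathcal S$ is closed under adding positive semidefinite matrices, it is convex. □

## B Diagrams without signaling

We use the global Markov property [25] in the following form. Consider a finite set of nodes closed under taking parents, where each variable is a function of its parents and an independent noise. Call a node together with its parents a *family*. Let $\mathcal Z$ and $\mathcal C$ be disjoint sets such that every family meeting $\mathcal Z$ lies in $\mathcal Z\cup\mathcal C$. Then $x_{\mathcal Z}$ is independent of the remaining variables given $x_{\mathcal C}$.

**A conditional independence.** Fix an input $d$. Let $\mathcal A$ be the set of nodes sharing a descendant with $d$, which is closed under taking parents. Let $\mathcal C$ be the known nodes, and let $\mathcal Z$ be the union of the regions that contain an input.

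Since there is no signaling, every child of $\mathcal Z$ in $\mathcal A$ lies in $\mathrm{An}(d)$. It therefore lies in $\mathcal Z$ or in $\mathrm{pa}(d)$. By the definition of a region, every family in $\mathcal A$ that meets $\mathcal Z$ lies in $\mathcal Z\cup\mathcal C$. Also, $x_{\mathcal C}$ and $y_d$ determine each other. Under every admissible gain, we thus have

$$\mathbf E[x_vx_z^\top]=\mathbf E[x_vy_d^\top]\,\mathrm{Cov}(y_d)^{-1}\,\mathbf E[y_dx_z^\top]\qquad(v\in\mathcal A\setminus\mathcal Z,\ z\in\mathcal Z). \tag{10}$$

In infinite horizon, apply the property to the system started at time $-T$ and stopped after the nodes in question, and let $T\to\infty$.

An input $e\in\mathrm{An}(d)$ with a hidden parent is itself hidden and lies in the same region as that parent. Hence

$$\mathrm{pa}(e)\subseteq\mathcal Z\cup\mathrm{pa}(d)\qquad\text{for every input }e\in\mathrm{An}(d). \tag{11}$$

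**Stationary points are optimal.** Drive two admissible gains $K$ and $K'$ with the same noise, and mark the signals under $K'$ with a prime. Put $\delta_d=u'_d-K_dy'_d$. Then $x'-x$ is the response of the closed loop $K$ to the additive inputs $\delta_d$. Expanding (6) gives

$$\mathcal L(K')=\mathcal L(K)+2\sum_d\mathbf E[q_d^\top\delta_d]+\rho, \tag{12}$$

where $\rho\ge0$ is the expected quadratic cost of $x'-x$.

Here $2q_d$ is the derivative of the total sample cost under $K$ with respect to an additive change of $u_d$. It is a linear combination of the variables at descendants of $d$ and at parents of descendant inputs. All these nodes lie in $\mathcal A\setminus\mathcal Z$. In infinite horizon the coefficients decay geometrically, and time invariance lets us shift the cross terms so that $d$ runs over one time step.

Letting $K'\to K$ in (12) shows that $\nabla_{K_d}\mathcal L(K)=2\mathbf E[q_dy_d^\top]$. Suppose this vanishes for all $d$. By (10) and (11), $q_d$ is then uncorrelated with $y_d$ and with $y_e$ for every input $e\in\mathrm{An}(d)$.

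The difference $x'-x$ is also the response of the closed loop $K'$ to the inputs $(K'_e-K_e)y_e$. So $y'_d$, and hence $\delta_d$, lies in the closed linear span of these same observations. Every cross term in (12) vanishes, and $\mathcal L(K')\ge\mathcal L(K)$. This is (c), and Theorem 1 gives the other properties.

**Exact computation in finite horizon.** We use the static reduction of Ho and Chu [7]. Let $\bar y_d$ stack the distinct nodes observed by $d$ and by the inputs in $\mathrm{An}(d)$. Let $\bar y_d^\circ$ be its value when all inputs are zero.

Under any inputs of the form $u_d=\Theta_d\bar y^\circ_d$, the vectors $\bar y_d$ and $\bar y_d^\circ$ are related by a unit triangular matrix, so they have the same span. By induction, every gain $K$ produces inputs of this form.

The preceding argument used only that $\delta_d$ lies in this span. The optimal gain is therefore optimal among all $\Theta$. The cost is a strictly convex quadratic in $\Theta$, so one linear system gives the optimal inputs. Finally, $K_d^*=\mathbf E[u_dy_d^\top]\mathrm{Cov}(y_d)^{-1}$. This proves part 1 of Theorem 2. □

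## C Diagrams with signaling

For $R,T\succ0$ and $X_0\in\mathbb R^{n\times n}$, define

$$g(X)=\mathbf{Tr}\big((X-X_0)^\top R(X-X_0)\big)+\mathbf{Tr}\big(T(I+X^\top X)^{-1}\big). \tag{13}$$

### C.1 Embedding a communication problem

**Lemma 1.** *Fix a diagram with signaling. Given rational $X_0,R,T$, $a\ge1$ and $\delta\in(0,1)$, one can construct in polynomial time an instance, a constant $c$, and a designated submatrix $X$ of the gain, such that:*

*(i) if $\mathcal L(K)\le c+a$, then $g(X)\le\mathcal L(K)-c+\delta$;*

*(ii) each $X$ with $g(X)\le a$ extends to an admissible $K$ with $\mathcal L(K)\le c+g(X)+\delta$.*

*The constant $c$, the data, and the inverses of the weights and noise covariances are polynomially bounded in $n$, $a$, $1/\delta$ and the norms of $X_0,R^{\pm1},T^{\pm1}$.*

*Proof.* Let $d$ and a region $\mathcal R$ satisfy Definition 1. Let $h\to q$ be the arrow leaving $\mathcal R$, and let $v$ be a common descendant of $q$ and $d$.

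**Step 1: a walk.** A walk may follow arrows in either direction and may repeat nodes. Call it *open* if its head to head positions lie in $\mathrm{pa}(d)$ and all its other positions lie in $\mathcal R$.

Any two nodes of $\mathcal R$ are joined by an open walk. Start from a path supplied by the definition of a region. Wherever two arrows meet head to head at a hidden node, insert an excursion along a directed path to the first node of $\mathrm{pa}(d)$ and back.

Take an open walk from an input in $\mathcal R$ to $h$, and delete everything before its last input. If the next step goes to a parent of that input, delete the input too. Otherwise, prefix a hidden parent of it. The walk now starts at a hidden parent of an input in $\mathrm{An}(d)$. Delete everything before the last position with this property.

We obtain an open walk $p_0,\dots,p_k=h$ and an input $e\in\mathrm{An}(d)$ observing $p_0$, such that:

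- no input in $\mathrm{An}(d)$ observes a hidden node among $p_1,\dots,p_k$;
- only $p_1$ can be an input, in which case $p_0\to p_1$.

**Step 2: the plant.** We place separate blocks of $n$ coordinates at nodes and give each block a rule. At a state node the rule, plus independent noise, is the dynamics. At an input node the rule is a prescribed value for the corresponding rows of the gain. Noise covariances are $I$ unless stated otherwise.

Place a *source block* $s_j$ at position $p_j$. Its rule is to add the blocks at the neighboring positions that point to it. Let $o$ collect the blocks at head to head positions, and let $o'$ collect those among them located in $\mathrm{pa}(e)$.

Identify $s_1$ with $s_0$ if $p_1$ is an input. Given $o$, the remaining source blocks have precision matrix $\Pi\otimes I$, where $\Pi$ is tridiagonal with off-diagonal entries $\pm1$. The corner entry of $\Pi^{-1}$ is therefore nonzero. It follows that

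$$\mathrm{Cov}(s_0\mid o')=\alpha I,\qquad\mathrm{Cov}(s_0\mid o)=\beta I,\qquad s_k=bs_0+\ell(o)+r .$$

Here $\alpha,\beta>0$ and $b\neq0$ are rational constants of the diagram, $\ell$ is linear, and $r$ is independent of $(s_0,o)$.

Place a *sender* block $u^s$ at $e$ and a *receiver* block $u^r$ at $d$. These two have no rule, and we call their rows *free*. Let $X$ be the gain from $s_0$ to $u^s$. With a small $\epsilon>0$, add the following blocks.

- Copy $u^s$ along a directed path from $e$ to its first node in $\mathrm{pa}(d)$. The first copy has noise $\xi$ of covariance $\beta I$. Later noises on this path have covariance $\epsilon I$.
- Copy $u^r$ along a directed path from $d$ to $v$, and copy $s_k$ along a directed path from $h$ through $q$ to $v$. The two paths end in one block $z$, which takes their difference. The first block after $u^r$ has noise covariance $\epsilon^{-1}I$.

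An unused state gets one coordinate of pure noise. An unused input gets one row with prescribed value zero.

In infinite horizon, each block is a permanent group of coordinates with the same rule at all times. The system then carries one copy of the construction for each time shift. Our symbols refer to the unshifted copy, in which every steady state cost term may be evaluated.

Call an admissible gain *obedient* if all its prescribed rows have their prescribed values. For such a gain, $z=u^r-s_k+\nu$, where $\nu$ is a signed sum of noises located outside $\mathrm{An}(d)$. Thus $\nu$ is independent of $u^r$ and the source.

**Step 3: the cost.** Write $\|x\|_T^2=x^\top Tx$ and $\gamma=1/(b^2\beta)$. Take the cost

$$\alpha^{-1}\mathbf E\|u^s-X_0s_0\|_R^2+\gamma\,\mathbf E\|z\|_T^2.$$

Add $\epsilon^2I$ to every weight in (6). Also add $\eta^{-1}$ times the mean square deviation of each prescribed input block from its rule. The result has the form (6).

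Set $c=\gamma(\mathbf E\|\nu\|_T^2+\mathbf E\|r\|^2_T)$. We choose $\epsilon$ first and $\eta$ afterwards.

**Step 4: proof of (ii).** Use the obedient gain with

$$u^s=Xs_0-(X-X_0)\mathbf E[s_0\mid o'],$$

and let $u^r$ be the conditional mean of $s_k$ given $o$ and the last copy of $u^s$. In infinite horizon this gain does not couple different time shifts, so the closed loop matrix is nilpotent.

The sender contributes exactly the first term of (13). If the channel has $j$ later noises, the block $z$ contributes

$$c+\mathbf{Tr}\Big(T\big(I+\tfrac{\beta}{\beta+j\epsilon}X^\top X\big)^{-1}\Big).$$

All second moments are at most a polynomial times $1/\epsilon$, so the added weights contribute at most a polynomial times $\epsilon$. An inverse polynomial $\epsilon$ gives (ii).

**Step 5: proof of (i) for obedient gains.** Let $K$ be obedient with $\mathcal L(K)\le c+a+1$. By Step 1, the only hidden source block that a free row in $\mathrm{An}(d)$ can read is $s_0$.

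In finite horizon the sender is the only such free block. In infinite horizon, inputs read only states of their own time step. Hence $o'$ is empty, and there is at most one other such free block that reads $s_0$: the receiver rows acting at the time of $e$.

In that case let $J$ be their gain on $s_0$, and let $\xi'$ be the noise, of covariance $\epsilon^{-1}I$, in the block following them. Otherwise let $J=0$ and let $\xi'$ be an auxiliary independent noise.

Let $\zeta$ collect all noises except $\xi$, $\xi'$ and those of the source blocks. Tracing the paths that leave the source shows that $u^s-Xs_0$ is a function of $(o',\zeta)$. It also shows that $y_d$ is a function of

$$o,\qquad Xs_0+\xi,\qquad Js_0+\xi',\qquad\zeta .$$

The first fact bounds the sender's cost below by the first term of (13). Given the four displayed quantities, $s_0$ has covariance $\beta(I+X^\top X+\epsilon\beta J^\top J)^{-1}$. Moreover, $r$ is jointly independent of them and of $s_0$. Therefore

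$$\mathcal L(K)-c\ \ge\ g(X)-\epsilon\beta\|J\|^2\,\mathbf{Tr}\,T.$$

The bound $\mathcal L(K)-c\le a+1$ gives a polynomial bound on $\mathbf E\|u^r\|^2$ that does not involve $\epsilon$. In steady state, the same bound holds at the time of $e$. If $J\neq0$, the receiver's action at that time is $Js_0$ plus a function of $\zeta$, so $\|J\|$ is polynomially bounded. An inverse polynomial $\epsilon$ thus gives

$$g(X)\le\mathcal L(K)-c+\delta/2. \tag{14}$$

**Step 6: arbitrary gains.** Let $\mathcal L(K)\le c+a$, and obtain $K^\circ$ from $K$ by resetting the prescribed rows to their rules.

All weights dominate $\epsilon^2I$, so all second moments are polynomially bounded, independently of $\eta$. The same holds for the gains and for $\mathrm{Cov}(y_d)^{-1}$ at every input. In infinite horizon this follows from $\mathrm{Cov}(x)\succeq\Sigma$. In finite horizon it follows by induction along the fixed diagram. The penalty then bounds $\|K-K^\circ\|_F^2$ by a polynomial times $\eta$.

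In finite horizon, the cost without the penalty is a polynomial of bounded degree in the gains, with polynomially bounded coefficients. In infinite horizon, let $P$ be the state covariance under $K$. The Lyapunov equation gives

$$(A+BK^\circ)P(A+BK^\circ)^\top\preceq P-(1-\tau)\Sigma,$$

where $\tau$ is at most a polynomial times $\|K-K^\circ\|_F$. For $\tau<1$, the gain $K^\circ$ is stabilizing and its covariance is at most $P/(1-\tau)$.

In both settings, an inverse polynomial $\eta$ gives $\mathcal L(K^\circ)\le\mathcal L(K)+\delta/2$. Applying (14) to $K^\circ$ proves (i). □

### C.2 A spurious local minimum

Apply Lemma 1 with $n=1$, $a=2$, $\delta=0.01$ and

$$g(X)=\tfrac14\big(X-\tfrac1{10}\big)^2+\frac1{1+X^2}.$$

We have $g(1)=0.7025$, $g(-1)=0.8025$ and $g(0)>1$. For $X\le0$ we also have $g(X)\ge X^2/4+1/(1+X^2)\ge3/4$.

By compactness, $\mathcal L$ attains a minimum over the admissible gains with $X\le0$. By (ii), its value is at most $c+0.8125$. By (i), the minimizer has $X\ne0$, so it is a local minimum of $\mathcal L$.

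Again by (i), its value is at least $c+0.74$. By (ii), the global minimum is at most $c+0.7125$. The local minimum is therefore not global.

### C.3 NP-hardness

Related least squares problems with orthogonality constraints are known to be NP-hard [26, 27]. We give a direct reduction because we need the form (13) and polynomially bounded numbers.

Take a graph with $n\ge2$ vertices, $m$ edges and adjacency matrix $(a_{ij})$. Let $\kappa^*$ be the least number of edges left uncut by a bipartition. Computing $\kappa^*$ is NP-hard [28]. Put

$$D=\mathrm{diag}(1,\dots,n),\qquad d_{ij}=|i^2-j^2|,\qquad\theta=1/(100n^7).$$

For an orthogonal matrix $U$, define

$$\Psi(U)=\sum_{i\ne j}(d_{ij}U_{ij}-\theta a_{ij})^2 .$$

**Lemma 2.** $\ |\min_U\Psi(U)-2\theta^2\kappa^*|\le0.12\,\theta^2$.

*Proof.* A minimizer satisfies $\Psi(U)\le\Psi(I)\le n^2\theta^2$, so $|U_{ij}|\le2n\theta$ for $i\ne j$. With $\sigma_i=\mathrm{sign}\,U_{ii}$, we get $|U_{ii}-\sigma_i|\le4n^3\theta^2$. Orthogonality of columns $i$ and $j$ then gives

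$$|\sigma_iU_{ij}+\sigma_jU_{ji}|\le12n^3\theta^2.$$

For an edge with $\sigma_i=\sigma_j$, its two terms in $\Psi$ sum to at least

$$\tfrac12\big(2\theta-d_{ij}(U_{ij}+U_{ji})\big)^2\ge2\theta^2-24n^5\theta^3.$$

There are at least $\kappa^*$ such edges, and $\kappa^*\le n^2/2$. Hence $\Psi(U)\ge2\theta^2\kappa^*-12n^7\theta^3$.

Conversely, let the signs $\sigma$ describe an optimal cut. Set $\Omega_{ij}=\theta\sigma_i/d_{ij}$ on cut edges and $\Omega_{ij}=0$ elsewhere. Then $\Omega$ is skew symmetric, so $U=\mathrm{diag}(\sigma)e^\Omega$ is orthogonal. Since $\|e^\Omega-I-\Omega\|_F\le n^2\theta^2$,

$$\sqrt{\Psi(U)}\le\theta\sqrt{2\kappa^*}+n^4\theta^2.$$

Squaring and substituting the value of $\theta$ finishes the proof. □

We now remove the orthogonality constraint. On orthogonal matrices, $\Psi$ agrees with the quadratic

$$\psi(Y)=2\mathbf{Tr}\,D^4-2\|DYD\|_F^2-2\theta\sum_{i,j}d_{ij}a_{ij}Y_{ij}+2m\theta^2.$$

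Let $U$ be an orthogonal matrix nearest to $Y$, and let $t=\|Y-U\|_F$. Expanding around $U$ gives

$$\psi(Y)\ge\Psi(U)-\mu(t+t^2),\qquad\mu=5n^5.$$

Set $X=YD$ and define

$$\pi(X)=\mathbf{Tr}\big((X^\top X-D^2)(I+X^\top X)^{-1}(X^\top X-D^2)\big).$$

This vanishes when $Y$ is orthogonal. Since $D\succeq I$, we have $I+X^\top X\preceq D(I+Y^\top Y)D$. In terms of the singular values $\varsigma_i$ of $Y$, it follows that

$$\pi(X)\ge\sum_i\frac{(\varsigma_i^2-1)^2}{1+\varsigma_i^2}\ge\sum_i(\varsigma_i-1)^2=t^2.$$

With $\lambda=\mu+\mu^2/\theta^2$, we obtain

$$\min\Psi-\theta^2/4\ \le\ \min_X\big(\lambda\pi(X)+\psi(XD^{-1})\big)\ \le\ \min\Psi. \tag{15}$$

Up to a constant,

$$\pi(X)=\|X\|_F^2+\mathbf{Tr}\big((I+D^2)^2(I+X^\top X)^{-1}\big).$$

After completing the square, the function minimized in (15) is therefore $g(X)$ plus a known constant. Its parameters are

$$R=\lambda I-2D^2\succ0,\qquad T=\lambda(I+D^2)^2,$$

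and a rational $X_0$. All these numbers are polynomially bounded in $n$.

Apply Lemma 1 with $a=g(D)+1$ and $\delta=\theta^2/4$. Step 4 with $X=D$ supplies an admissible gain of polynomial cost. By (i) and (ii), $|\mathcal L^*-c-\min g|\le\theta^2/4$.

By (15) and Lemma 2, an estimate of $\mathcal L^*$ within $\theta^2/4$ determines $2\theta^2\kappa^*$ within $0.87\,\theta^2$, and hence determines $\kappa^*$. This proves part 2 of Theorem 2. □
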